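# Multilevel Component Sampling for L1 Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f=\sum_{i=1}^r|F_i|$ over $\mathbb R^n$ when the components $F_i$ have Lipschitz gradients and can be evaluated one at a time, without derivatives. Larson, Menickelly, and Wild proved that every cluster point of their manifold sampling algorithm is Clarke stationary. We give a randomized trust-region algorithm that has this property in every realization. Given the Lipschitz constants, it also certifies an $\epsilon$-stationary point after an expected
$$O\Big(\big[nr+\big((nr)^{3/4}+n^{3/2}r^{1/2}\big)\kappa\big]\log 2r\Big)$$
component evaluations. Here $\kappa=L(f(x^0)-\inf f)/\epsilon^2$, $L$ is the sum of the Lipschitz constants, and stationarity is measured by linearized decrease within distance $\epsilon/L$. The best earlier bound of order $\epsilon^{-2}$ known to us has $nr$ as the coefficient of $\kappa$. We also prove that the exponent $3/4$ of $r$ cannot be lowered. In dimension of order $\log r$, and for $\kappa$ between roughly $r^{1/4}$ and $r^{1/2}$, our bound is optimal up to logarithmic factors, even among algorithms that receive component gradients. The arithmetic spent on subproblems is not counted.

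**Key words.** Composite Nonsmooth Optimization, Derivative-Free Optimization, Variance Reduction, Evaluation Complexity

**AMS subject classifications.** 90C56, 90C60, 49J52

## 1. Introduction

We consider the unconstrained minimization of
$$f(x)=\sum_{i=1}^r|F_i(x)|=\|F(x)\|_1,\qquad x\in\mathbb R^n, \tag{1.1}$$
under the smoothness hypothesis of Larson, Menickelly, and Wild [15].

**Assumption 1.** *For $i=1,\dots,r$, the gradient $\nabla F_i$ exists and is $L_i$-Lipschitz on $\mathbb R^n$, and $L=\sum_iL_i>0$.*

The main theorem of [15] (Theorem 8) states that every cluster point of manifold sampling is Clarke stationary. Theorem 10 there extends this to every realization of a stochastic variant. Neither theorem gives a rate, and both require an accurate model of all $r$ components at every step. When each $F_i$ is a separate simulation or experiment, building such models from scratch costs about $nr$ component evaluations. The best bound of order $\epsilon^{-2}$ that we know for (1.1), due to Davar and Grapiglia [4], pays this price at each of $O(\epsilon^{-2})$ steps.

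We show that most of these evaluations are unnecessary when $r$ is large, and we determine the exponent of $r$ that remains. Our unit of cost is one evaluation of one $F_i$. We write
$$D=f(x^0)-\inf f,\qquad \kappa=LD/\epsilon^2 .$$

Section 2 defines $\epsilon$-stationarity and reviews earlier work. It also recalls that affine models have only $r^{O(n)}$ manifolds, which is what allows a small sample of components to be accurate throughout a trust region.

Section 3 states the algorithm. An iteration takes one trust-region step with fresh models and then extends it by many inexpensive steps. These steps use old models of all components, corrected by newer models of a few sampled components. The algorithm differs from that of [15] in that it minimizes a piecewise affine master model, which may be nonconvex. This requires no evaluations, but its arithmetic cost can be exponential in $n$.

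In Section 4 we prove that all cluster points are Clarke stationary in every realization, whether or not the $L_i$ are known (Theorem 6). If they are known, the initial radius $\epsilon/L$ yields a certified $\epsilon$-stationary point after an expected
$$O\Big(\big[nr+\big((nr)^{3/4}+n^{3/2}r^{1/2}\big)\kappa\big]\log 2r\Big) \tag{1.2}$$
evaluations (Theorem 7). The coefficient of $\kappa$ is of smaller order than $nr$ once $r\gg n\log^2r$. For $r\ge n^3$ it is $O((nr)^{3/4}\log 2r)$. No bound on $\|\nabla F_i\|$ is needed.

Section 5 proves a lower bound of order $r^{3/4}\kappa/\log^{5/2}r$ for all randomized algorithms (Theorem 12). It holds when $n\gtrsim\log r$ and $r^{1/4}\log^{3/2}r\lesssim\kappa\le r^{1/2}$. Thus the $\sqrt r$ dependence known for smooth finite sums is unattainable for (1.1) under our stationarity measure.

## 2. Background

Unmarked norms are Euclidean, $\mathcal B(x,\Delta)$ is a closed ball, and the columns of $\nabla F$ are the $\nabla F_i$. Constants hidden by $O(\cdot)$ in our results are absolute.

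### 2.1. Stationarity Preliminaries

Assumption 1 gives
$$\big|f(x+d)-\|F(x)+\nabla F(x)^Td\|_1\big|\le\tfrac L2\|d\|^2. \tag{2.1}$$
The Clarke subdifferential $\partial f(x)$ equals the subdifferential at $d=0$ of the convex function $d\mapsto\|F(x)+\nabla F(x)^Td\|_1$; see [15, (2.4)]. In particular, $f'(x;d)=\max_{v\in\partial f(x)}\langle v,d\rangle$. Define
$$\Psi_\delta(x)=f(x)-\min_{\|d\|\le\delta}\|F(x)+\nabla F(x)^Td\|_1 .$$
This function is continuous in $x$ and vanishes exactly when $0\in\partial f(x)$. By convexity, $\Psi_\delta(x)/\delta$ is nonincreasing in $\delta$.

We call $x$ *$\epsilon$-stationary* if
$$\Psi_\delta(x)\le\epsilon\delta\quad\text{for }\delta=\epsilon/L. \tag{2.2}$$
For $\epsilon\le L$, this implies $\Psi_1(x)\le\epsilon$, where $\Psi_1$ is the measure used in [15, Section 6.3]. It also implies that a small subgradient exists nearby.

**Lemma 1.** *Let Assumption 1 hold. If $x$ is $\epsilon$-stationary, then some $x'\in\mathcal B(x,\epsilon/L)$ has $\operatorname{dist}(0,\partial f(x'))\le4\epsilon$.*

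*Proof.* By (2.1) and (2.2), $f\ge f(x)-\frac32L\delta^2$ on $\mathcal B(x,\delta)$. A minimizer $x'$ of $f+2L\|\cdot-x\|^2$ over this ball is therefore interior. Hence $4L(x-x')\in\partial f(x')$. ∎

### 2.2. Manifolds of Affine Models

Following [15], we group points by sign pattern. A *manifold* of $H$ affine functions on $\mathbb R^n$ is the set of all points that produce a given vector of signs in $\{-1,0,1\}^H$.

There are at most $(2H+1)^n$ nonempty manifolds. Indeed, a new function can split only those manifolds that meet its zero hyperplane, each into at most three parts. The maximal number $\nu(H,n)$ thus satisfies
$$\nu(H,n)\le\nu(H-1,n)+2\nu(H-1,n-1),\qquad \nu(0,n)=\nu(H,0)=1,$$
and the bound follows by induction.

### 2.3. Related Work

Manifold sampling has been extended to nonconvex piecewise affine outer functions [12], to continuous selections [16], and to bound constraints [14]. The guarantees in these papers are asymptotic.

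For convex outer functions, derivative-free trust-region methods need $O(n^2\epsilon^{-2}|\log\epsilon|)$ [10], $O(n^2\epsilon^{-2})$ [8], or $O(n\epsilon^{-2})$ [4] evaluations of the whole vector $F$, with problem constants suppressed. The first step of each of our iterations is of the kind used in those papers.

Sampling of components has mostly been analyzed at a higher order in $1/\epsilon$, and with bounded component gradients. Stochastic model-based methods need $O(\epsilon^{-4})$ component gradients [5]. The finite-sum method of Drusvyatskiy and Paquette needs $\tilde O(r\epsilon^{-2}+\sqrt r\epsilon^{-3})$ [6]. With values alone, $O(n\delta^{-1}\epsilon^{-3})$ evaluations suffice for $(\delta,\epsilon)$-Goldstein stationarity [13]. Bounds independent of $r$ can be preferable to (1.2) at low accuracy.

Closest in spirit is the method of Zhang and Xiao [19]. It needs $O(r+r^{4/5}\epsilon^{-2})$ first-order queries for a convex function of an average of $r$ smooth maps. Writing $F$ as the average of the maps $rF_ie_i$, however, replaces $L$ in their bound by at least $\sqrt rL$, so nothing is saved on (1.1).

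For smooth finite sums with equal Lipschitz constants, $O(r+\sqrt r\kappa)$ component gradients suffice [7]. Menickelly and Wild [17] refresh random subsets of derivative-free component models in the smooth setting. Our nested reference points come from Zhou, Xu, and Gu [20], and our telescoping estimator from multilevel Monte Carlo [9]. We apply these ideas to entire nonsmooth models, because the subgradients of $|F_i|$ at nearby points need not be close.

Our lower bound draws on sequentially hidden directions [3], hidden paths in low dimension [11, 18], and biased coins inside absolute values [1]. It combines them on two different length scales.

## 3. Component Sampling Algorithm

Fix a radius $\Delta$. Let $G_i(v)$ be the forward-difference gradient of $F_i$ at $v$ with step $\Delta/\sqrt n$. It costs $n+1$ evaluations and satisfies $\|G_i(v)-\nabla F_i(v)\|\le L_i\Delta/2$. Our component models take their value from one point and their slope from another:
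$$M_i(x;u,v)=F_i(u)+\langle G_i(v),x-u\rangle .$$
By Assumption 1,
$$|F_i(x)-M_i(x;u,v)|\le L_i\|x-u\|\Big(\tfrac12\|x-u\|+\|u-v\|+\tfrac12\Delta\Big). \tag{3.1}$$
Values are cheaper than slopes, so we refresh them more often.

### 3.1. Algorithmic Framework

Iteration $k$ builds a path $z^0=x^k,z^1,\dots$ of at most $Q$ steps, using the radius $\Delta=\Delta_k$. At $z^j$ it forms a master model $m_j$ and finds a point satisfying
$$z^{j+1}\in\mathcal B(z^j,\Delta),\qquad m_j(z^{j+1})\le\min_{\mathcal B(z^j,\Delta)}m_j+L\Delta^2. \tag{3.2}$$
The integer $Q$, the samples, and the models $m_j$ are specified in Section 3.2.

**Algorithm 1: Component sampling.** Given $x^0$, $\Delta_0>0$, and $L_1,\dots,L_r$, repeat for $k=0,1,\dots$:

1. Set $\Delta=\Delta_k$ and $z^0=x^k$. Draw new samples, and compute $z^1$ by (3.2).
2. If $f(x^k)-f(z^1)<23L\Delta^2$, the iteration is *unsuccessful*. Set $x^{k+1}=x^k$ and $\Delta_{k+1}=\Delta/2$, and go to the next iteration.
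3. Otherwise the iteration is *successful*. Set $j=1$. While $j<Q$:
   - Compute $z^{j+1}$ by (3.2).
   - If $m_j(z^j)-m_j(z^{j+1})<11L\Delta^2$, the path *stalls*; leave the loop.
   - Otherwise increase $j$ by one.
4. Set $x^{k+1}=z^j$ if $f(z^j)\le f(z^1)$, and $x^{k+1}=z^1$ otherwise. Set $\Delta_{k+1}=\Delta$.

### 3.2. Master Models

Let $\bar n$ be the power of two in $[n,2n)$. For each *level* $\ell\ge0$, put
$$Q_\ell=2^\ell,\qquad P_\ell=\max\{1,2^\ell/\bar n\},\qquad E_\ell=P_\ell Q_\ell .$$
Then $E_0=1$ and $2E_\ell\le E_{\ell+1}\le4E_\ell$. Let $J$ be the largest $\ell$ with $nE_\ell^2\le r$, or $0$ if there is none, and set $Q=Q_J$.

The *anchor* $y^j$ is a point nearest to $z^j$ in the lattice $x^k+(\Delta/\sqrt n)\mathbb Z^n$. Thus $\|y^j-z^j\|\le\Delta/2$. At step $j$, the level-$\ell$ model of $F_i$ is
$$M_i^\ell(x)=M_i\big(x;\,y^{P_\ell\lfloor j/P_\ell\rfloor},\,y^{Q_\ell\lfloor j/Q_\ell\rfloor}\big).$$
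Its value is refreshed every $P_\ell$ steps and its slope every $Q_\ell$ steps.

For $\ell<J$ and $0\le b<2^{J-\ell}$, the sample $S_{\ell,b}$ is a list of
$$N_\ell=\big\lceil10^6\,2^{(J-\ell)/2}\,nE_\ell^2\ln(20r)\big\rceil$$
independent indices, each equal to $i$ with probability $L_i/L$. We make no attempt to optimize numerical constants. The master model is
$$m_j(x)=\sum_{i=1}^r|M_i^J(x)|+\sum_{\ell=0}^{J-1}\frac1{N_\ell}\sum_{i\in S_{\ell,\lfloor j/Q_\ell\rfloor}}\frac L{L_i}\Big(|M_i^\ell(x)|-|M_i^{\ell+1}(x)|\Big). \tag{3.3}$$
Only the component models that occur in (3.3) are built.

The function $m_j$ is affine on each manifold of these component models. Hence (3.2) can be solved, without evaluating $F$, through one convex problem for each of at most $(2(J+1)r+1)^n$ manifolds.

At $j=0$ all anchors equal $x^k$, so the sampled terms vanish. Thus $m_0$ is convex and does not depend on the samples.

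## 4. Analysis

Assumption 1 is in force throughout this section.

### 4.1. Preliminaries

We begin with the error of the component models.

**Lemma 2.** *At step $j$, every $x\in\mathcal B(z^j,\Delta)$ satisfies $|F_i(x)-M_i^\ell(x)|\le4E_\ell L_i\Delta^2$.*

*Proof.* Let $u$ and $v$ be the value and slope anchors of $M_i^\ell$. Steps have length at most $\Delta$, and $P_\ell$ divides $Q_\ell$. Hence
$$\|x-u\|\le(P_\ell+\tfrac12)\Delta,\qquad\|u-v\|\le(Q_\ell-P_\ell+1)\Delta .$$
By (3.1), the error is at most $L_i\cdot\frac32P_\ell(Q_\ell+\frac54)\Delta^2\le4E_\ell L_i\Delta^2$. ∎

In particular, $|m_0-f|\le4L\Delta^2$ on $\mathcal B(x^k,\Delta)$. Together with (3.2) and (2.1), this gives, for every choice of samples,
$$f(x^k)-f(z^1)\ge\Psi_{\Delta_k}(x^k)-10L\Delta_k^2. \tag{4.1}$$

The next lemma combines the count of manifolds with a standard volumetric argument. Its bound does not depend on the slopes of the affine functions.

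**Lemma 3.** *Let $A_i,B_i$, $i=1,\dots,r$, be affine functions on $\mathbb R^n$, and let $a,t>0$. Put*
$$d_i=|A_i|-|B_i|,\qquad \mathcal X=\{x:|A_i(x)-B_i(x)|\le aL_i\text{ for all }i\}.$$
*Let $S$ be a list of $N$ independent indices drawn with probabilities $L_i/L$. Then*
$$\sup_{x\in\mathcal X}\Big|\frac1N\sum_{i\in S}\frac L{L_i}d_i(x)-\sum_{i=1}^rd_i(x)\Big|\le tL \tag{4.2}$$
*except with probability at most $2(25r)^{n+1}\exp(-Nt^2/(8a^2))$.*

*Proof.* The expression inside the absolute value is $e(d(x))$ for a random linear functional $e$ on $\mathbb R^r$.

Fix a manifold of the $2r$ affine functions that meets $\mathcal X$. Let $\mathcal Y$ be the set of vectors $d(x)$ with $x$ in the intersection. The set $\mathcal Y$ is bounded. Since $d$ is affine on the manifold, the span of $\mathcal Y$ has dimension at most $n+1$. Give this span the norm whose unit ball is the closed convex hull of $\mathcal Y\cup-\mathcal Y$.

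Choose a maximal subset $Y\subset\mathcal Y$ whose pairwise distances exceed $1/2$ in this norm. Comparing volumes gives $|Y|\le5^{n+1}$. The dual norm of $e$ is $\sup_{\mathcal Y}|e|$, so
$$\sup_{\mathcal Y}|e|\le\max_Y|e|+\tfrac12\sup_{\mathcal Y}|e| .$$

It therefore suffices to have $|e|\le tL/2$ at no more than $(4r+1)^n5^{n+1}\le(25r)^{n+1}$ vectors, none of which depends on $S$. At each such vector the sampled terms lie in $[-aL,aL]$. Their mean is $\sum_id_i$, since $d_i=0$ on $\mathcal X$ whenever $L_i=0$. Hoeffding's inequality and a union bound complete the proof. ∎

The anchors depend on the samples. Rounding them to a lattice lets us handle this dependence by another union bound.

**Lemma 4.** *For each iteration there is an event, of conditional probability at least $1/2$ given the earlier iterations, on which every master model built in the iteration satisfies*
$$|m_j(x)-f(x)|\le5L\Delta^2\quad\text{for all }x\in\mathcal B(z^j,\Delta). \tag{4.3}$$

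*Proof.* For $J=0$ this follows from Lemma 2. Let $J\ge1$, so that $nQ^2\le r$. Every anchor is a lattice point in $\mathcal B(x^k,Q\Delta)$. There are at most $(2Q\sqrt n+1)^n\le(3\sqrt r)^n$ such points.

For each sample $S_{\ell,b}$ and each quadruple $(u,v,u',v')$ of these points, apply Lemma 3 with
$$A_i=M_i(\cdot;u,v),\quad B_i=M_i(\cdot;u',v'),\quad a=20E_\ell\Delta^2,\quad t=t_\ell=\tfrac16\,2^{-(J-\ell)/4}\Delta^2 .$$
Our choice of $N_\ell$ gives $N_\ell t_\ell^2/(8a^2)\ge8n\ln(20r)$. There are fewer than $2r$ samples. Thus all these instances of (4.2) hold except with probability at most
$$2r\,(81r^2)^n\cdot2(25r)^{n+1}(20r)^{-8n}\le4r(20r)^{-2n}\le\tfrac12 .$$

Suppose that they all hold, and take the anchors actually used at levels $\ell$ and $\ell+1$ in step $j$. By Lemma 2 and $E_{\ell+1}\le4E_\ell$, the corresponding set $\mathcal X$ contains $\mathcal B(z^j,\Delta)$. The full sums telescope, so on this ball
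$$\Big|m_j-\sum_i|M_i^0|\Big|\le L\sum_{\ell<J}t_\ell\le L\Delta^2 .$$
Lemma 2 at level $0$ now gives (4.3). ∎

We call an iteration *good* if the event of Lemma 4 occurs. We next show that a whole path costs only a logarithmic factor more than its first step.

**Lemma 5.** *Each iteration uses $O(nr\log2r)$ component evaluations. Moreover,*
$$nr/Q\le4\big(n^{3/2}r^{1/2}+(nr)^{3/4}\big).$$

*Proof.* Level $J$ uses one slope anchor and $Q_J/P_J\le2n$ value anchors. Together with the evaluations of $f$, it costs $O(nr)$.

A sample $S_{\ell,b}$ is used for at most $Q_\ell$ steps. During these steps, each of levels $\ell$ and $\ell+1$ has one slope anchor and at most $2n$ value anchors. Each sampled index thus costs at most $8n$ evaluations. Since $E_\ell\le2^{-(J-\ell)}E_J$, and $nE_J^2\le r$ when $J\ge1$, the number of sampled indices is
$$\sum_{\ell<J}2^{J-\ell}N_\ell=O\Big(r\log(2r)\sum_{\ell<J}2^{-(J-\ell)/2}\Big)=O(r\log2r).$$

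Finally, $nE_{J+1}^2>r$ gives $\max\{Q,Q^2/n\}\ge E_J>\frac14\sqrt{r/n}$. Hence $Q>\frac14\sqrt{r/n}$ or $Q>\frac12(nr)^{1/4}$. ∎

### 4.2. Analysis of Algorithm 1

We first recover the conclusion of [15, Theorems 8 and 10].

**Theorem 6.** *Let Assumption 1 hold. In every realization of Algorithm 1, $\Delta_k\to0$ and every cluster point $x^*$ of $\{x^k\}$ satisfies $0\in\partial f(x^*)$. This remains true if the algorithm is given arbitrary positive numbers in place of the $L_i$.*

*Proof.* Let $\hat L$ be the sum of the numbers supplied. Inequality (4.1) holds with $\max\{L,\hat L\}$ in place of $L$. A successful iteration decreases $f$ by at least $23\hat L\Delta_k^2$ and keeps the radius. Since $f\ge0$, infinitely many iterations are unsuccessful, and $\Delta_k\to0$.

Suppose that $0\notin\partial f(x^*)$. Then $\Psi_1\ge2c>0$ on some ball $\mathcal B(x^*,\rho)$. For all large $k$ with $x^k$ in this ball, we have $\Psi_{\Delta_k}(x^k)\ge2c\Delta_k$. By (4.1), such an iteration is successful, and
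$$f(x^k)-f(x^{k+1})\ge c\Delta_k\ge\frac cQ\|x^{k+1}-x^k\| .$$
Choose a large $k$ with $\|x^k-x^*\|<\rho/2$ and $f(x^k)-\lim_if(x^i)<c\rho/(2Q)$. By induction, all later iterates stay in the ball. All later iterations are then successful, which is a contradiction. ∎

Our main result adds the evaluation bound.

**Theorem 7.** *Let Assumption 1 hold, let Algorithm 1 be given valid constants $L_i$, and let $0<\epsilon\le L\Delta_0$. Let $k_\epsilon$ be the first unsuccessful iteration with $\Delta_k\le\epsilon/(33L)$. In every realization, $k_\epsilon$ is finite and $x^{k_\epsilon}$ is $\epsilon$-stationary. The expected number of component evaluations through iteration $k_\epsilon$ is*
$$O\Big(\big[Hnr+\big((nr)^{3/4}+n^{3/2}r^{1/2}\big)\kappa\big]\log2r\Big),\qquad H=1+\Big\lceil\log_2\frac{33L\Delta_0}\epsilon\Big\rceil .$$
*For $\Delta_0=\epsilon/L$, this is (1.2).*

*Proof.* Theorem 6 shows that $k_\epsilon$ is finite. At $k=k_\epsilon$, (4.1) gives
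$$\Psi_{\Delta_k}(x^k)/\Delta_k<33L\Delta_k\le\epsilon .$$
Since $\Delta_k\le\epsilon/L$, monotonicity of $\Psi_\delta/\delta$ yields (2.2).

Among iterations $0,\dots,k_\epsilon$, exactly $H$ are unsuccessful, and every radius exceeds $\epsilon/(66L)$.

Consider a good successful iteration. By (4.3), each step that passes the test in Step 3 decreases $f$ by at least $L\Delta^2$. Step 4 therefore accepts the end of the path. There are two possibilities.

- The path has $Q$ steps. Then $f$ decreases by at least $QL\Delta^2$. This happens at most $66^2\kappa/Q$ times.
- The path stalls at $z^j$. By (3.2) and (4.3), $f(z^j)-f(x)<22L\Delta^2$ throughout $\mathcal B(z^j,\Delta)$. The next iteration starts at $z^j$ with the same radius, so it is unsuccessful. This happens at most $H$ times.

Thus at most $2H+66^2\kappa/Q$ of the iterations $0,\dots,k_\epsilon$ are good. The event $\{k_\epsilon\ge k\}$ is determined before iteration $k$, so Lemma 4 gives
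$$\mathbb E[k_\epsilon+1]\le2\sum_{k\ge0}\mathbb P(k_\epsilon\ge k\text{ and iteration }k\text{ is good})\le4H+2\cdot66^2\kappa/Q .$$
Lemma 5 completes the proof. ∎

The stopping test is observable, and the certificate it provides is never wrong. Randomness affects only the path and its cost.

### 4.3. Concerning Available Gradients

The same analysis applies when derivatives can be queried.

**Corollary 8.** *In the setting of Theorem 7, suppose that one query returns $F_i(x)$ and $\nabla F_i(x)$. Take $G_i=\nabla F_i$ and $P_\ell=Q_\ell$. Then the expected number of queries is $O([Hr+n^{1/4}r^{3/4}\kappa]\log2r)$.*

*Proof.* Lemmas 2–4 and the iteration count are unchanged, with $E_\ell=4^\ell$. Each sampled index now costs at most two queries, so an iteration costs $O(r\log2r)$. Also, $Q^2=E_J>\frac14\sqrt{r/n}$. ∎

## 5. A Lower Bound for Randomized Algorithms

We construct a function whose nearly stationary points lie behind $K$ successive gates. Each gate has a hidden key. The key can be learned only by querying about $r/\log r$ components, and only after the previous key has been found. Passing a gate lowers $f$ by only about $r^{1/4}\epsilon^2/L$. Two blocks of variables hold the keys alternately, which keeps the dimension logarithmic.

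The auxiliary notation of Sections 3 and 4 is not used here.

### 5.1. Hard Instances

Let $r$ exceed a sufficiently large absolute constant. Set
$$p=\lceil100\ln r\rceil,\qquad T=\big\lfloor(r/(3p^2))^{1/4}\big\rfloor\ge3,\qquad N=pT^4,\qquad\gamma=6/T^2,$$
and fix an integer $1\le K\le T$.

**Random data.** Draw independent uniform *keys* $u^1,\dots,u^K\in\{\pm1\}^p$. Given the keys, draw independent signs $\sigma^j_{c,i}\in\{\pm1\}$ with mean $-\gamma u^j_c$, for $c\le p$ and $i\le N$. Call the data *typical* if
$$\mu^j_c:=-\frac{T^2u^j_c}N\sum_{i=1}^N\sigma^j_{c,i}\in[4,8]\quad\text{for all }j,c .$$
By Hoeffding's inequality, this has probability at least $1-2Kpe^{-2p}\ge1/2$.

**Scalar functions.** Define
$$\alpha(s)=\int_0^s\min\{1,\max\{0,v\}\}\,dv,\qquad\beta(s)=\alpha(s)-\alpha(s-1),\qquad\omega(s)=\beta(s+2)-\beta(s-2).$$
All three have bounded Lipschitz derivatives. The ramp $\alpha$ vanishes for $s\le0$ and equals $s-\frac12$ for $s\ge1$. The step $\beta$ rises from $0$ to $1$ on $[0,2]$. The window $\omega$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes outside $(-2,4)$.

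**Variables.** Write $x=(t,y,z^0,z^1)\in\mathbb R\times(\mathbb R^p)^3$, and let
$$\mathcal X=\{x:\ 0\le t\le(10K+5)T,\ \ \|z^0\|_\infty\le50T,\ \ \|z^1\|_\infty\le50T\}.$$
Let $\pi$ leave $y$ unchanged and act on each coordinate that $\mathcal X$ restricts to an interval $[a,b]$ by
$$s\mapsto a-\tfrac T2+T\alpha\big(\tfrac{s-a}T+1\big)-T\alpha\big(\tfrac{s-b}T\big).$$
This scalar map is the identity on $[a,b]$ and takes values in $[a-T,b+T]$. Its derivative lies in $[0,1]$ and is $1/T$-Lipschitz.

**Gates.** For $z\in\mathbb R^p$, define the concave function
$$\varphi_j(z)=\frac{\langle u^j,z\rangle}p-\frac12\sqrt{1+\frac{\|z\|^2}p}.$$
It satisfies $\|\nabla\varphi_j\|\le3/(2\sqrt p)$ and $\|\nabla^2\varphi_j\|\le1$.

All quantities in the next display are evaluated at $\pi(x)$. With $\tau=t/T$ and $\Lambda=40K$, put
$$\begin{aligned}
\tau_j&=\tau-10j,& q_j&=\varphi_j(z^{j\bmod2}),& h_j&=\varphi_j(z^{j\bmod2}/T),\\
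e_j&=h_j-1+30\,\alpha(\tau_j-14),& g_j&=\tau_j-\alpha(e_j),& \psi&=\textstyle\sum_{j=1}^K\alpha(g_j),\\
\Phi&=\tau-\Lambda\,\alpha(2+2\tau/\Lambda-\psi),& s_1&=\omega(\tau_1),& s_j&=\omega(\tau_j)\beta(h_{j-1})\quad(j\ge2).
\end{aligned}$$
The variable $\tau$ acts as a clock. The potential $\Phi$ drives it forward while all $g_j\le0$, and backward when some $g_j$ is large. Beyond $\tau_j=0$, keeping $g_j\le0$ requires the key $u^j$. This requirement is released after $\tau_j=14$.

We record three facts. First,
$$Th_j\le q_j\le T(h_j+\tfrac12). \tag{5.1}$$
Second, $h_j\ge-77$, so $\tau_j\ge19$ implies $g_j\le513.5-29\tau_j<0$. Consequently,
$$g_j>0\quad\Longrightarrow\quad0<\tau_j<19\ \text{ and }\ h_j<20.5. \tag{5.2}$$
At most two of the $g_j$ are therefore positive, and if two are, their indices are consecutive. Third, at most one window $\omega(\tau_j)$ is nonzero.

**Components.** Let $C_1$ be the absolute constant fixed in the proof of Lemma 10. The components of $F$ are the following.

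- The $pN$ functions $\frac{T^2}N\big(y_c+3\sum_j\sigma^j_{c,i}s_j\big)$.
- A further $pN$ copies of
$$\frac1N\Big(A+C_1T\Phi-10\sum_j\omega(\tau_j)\alpha(q_j)-3T^2\sum_js_j\Big),$$
where the constant $A$ makes this function positive for all data.
- The $2p$ functions $z^0_c-y_c$ and $z^1_c-y_c$.
- For each coordinate $s$ that $\mathcal X$ restricts to $[a,b]$, the functions $\Omega(s-a)$ and $\Omega(s-b)$. The constant $\Omega$ exceeds, by at least $1$ and for all data, the Lipschitz constant of the sum of the absolute values of the preceding components.

There are $2p^2T^4+6p+2\le r$ components, and we pad with zeros.

For $b\ge0$, let $[v]_b$ denote the projection of $v$ onto $[-b,b]$. If $\sigma=\pm1$, then $|v+\sigma b|=b+(|v|-b)_++\sigma[v]_b$. Hence
$$\begin{aligned}
f={}&\text{const}+C_1pT\Phi-10p\sum_j\omega(\tau_j)\alpha(q_j)\\
&+\|z^0-y\|_1+\|z^1-y\|_1+\sum_{c=1}^pR_c+2\Omega\operatorname{dist}_{\ell_1}(x,\mathcal X),
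\end{aligned} \tag{5.3}$$
where, for an index $j$ minimizing $|\tau_j|$,
$$R_c=T^2(|y_c|-3s_j)_+-\mu^j_cu^j_c\,[y_c]_{3s_j}.$$
When $s_j=1$, the terms $R_c$ pull $y$ toward $3u^j$. They act over distances of order $1$ in $y$, although they are switched on over distances of order $T$.

### 5.2. Analysis of the Instances

**Lemma 9.** *Assumption 1 holds with $L_i=L/r$, where $1\le L=O(p)$ and $L$ does not depend on the data. For typical data, $f(0)-\inf f=O(pKT)$.*

*Proof.* Regard $\Phi$ and $s_j$ as functions of $x/T$. By (5.2), $\Phi$, its gradient, and the Lipschitz constant of its gradient are $O(K)$. For $s_j$ these quantities are $O(1)$.

As functions of $x$, therefore, $T\Phi$ and $T^2s_j$ have $O(1)$-Lipschitz gradients; here we use $K\le T$. The same holds for $\omega(\tau_j)\alpha(q_j)$, since $\alpha(q_j)=O(T)$. The windows are disjoint, so every component has an $O(1/N)$-Lipschitz gradient. As $r=O(pN)$, the first claim follows.

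For the second claim, use (5.3). The terms involving $\Phi$ and $q_j$ are $O(pKT)$ in absolute value. The norms and the distance are nonnegative and vanish at $0$. Each $R_c$ vanishes at $0$ and is at least $-24$. ∎

**Lemma 10.** *For a sufficiently large absolute constant $C_1$ and typical data, $\operatorname{dist}(0,\partial f(x))\ge1$ whenever $x\notin\mathcal X$ or $q_K<1$.*

*Proof.* It suffices to find $d\ne0$ with $f'(x;d)\le-\|d\|$. If $x\notin\mathcal X$, move one violating coordinate toward its interval; this works by the choice of $\Omega$.

Now let $x\in\mathcal X$ and $q_K<1$. Each direction below keeps $x$ in $\mathcal X$ for short steps, so $\pi$ and the distance term play no role. A dot denotes the derivative along $d$. With $\lambda=\alpha'(2+2\tau/\Lambda-\psi)\in[0,1]$,
$$T\dot\Phi=(1-2\lambda)\dot t+\Lambda\lambda\sum_j\alpha'(g_j)\,T\dot g_j. \tag{5.4}$$
Put $\zeta^j=50Tu^j$, and note that $\varphi_j(\zeta^j/T)>24.5$.

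In Cases 1 and 2 we take $\dot t=\pm1$. For each $j$ with $g_j>0$, we also move $z=z^{j\bmod2}$ with velocity $8(\zeta^j-z)/T$. By (5.2), these moves involve different blocks. Concavity and (5.2) give $T\dot h_j\ge32$, and hence $T\dot e_j\ge2$.

*Case 1: some $g_j\ge\frac12$.* Then $t>0$, and we take $\dot t=-1$. Every positive $g_j$ has $T\dot g_j\le-1$. By (5.4),
$$T\dot\Phi\le2\lambda-1-\Lambda\lambda/2\le-1 .$$

*Case 2: all $g_j<\frac12$, and $e_j\ge1$ whenever $g_j>0$.* Here $\psi<1$, so $\lambda=1$. From $q_K<1$ and (5.1) we get $e_K<0$, so $\tau_K=g_K<\frac12$. We may therefore take $\dot t=1$. Every positive $g_j$ has $T\dot g_j=1-T\dot e_j<0$, and again $T\dot\Phi\le-1$.

In both cases we complete the direction as follows. Let $s=\sum_js_j$, so that $\dot s=O(1/T)$. If $\dot s<0$, then $s>0$, and we put $\dot y_c=3\dot s\operatorname{sgn}(y_c)$ for every $c$ with $|y_c|\ge3s$. All other velocities are zero.

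With this choice, $(|y_c|-3s)_+$ has nonpositive derivative. All coordinates of $d$ are $O(1)$, so the remaining terms of (5.3), other than $C_1pT\Phi$, have derivative $O(p)$. These bounds do not depend on $C_1$. For large $C_1$, we obtain $f'(x;d)\le-C_1p+O(p)\le-\|d\|$.

*Case 3: all $g_j<\frac12$, and some $j$ has $g_j>0$ and $e_j<1$.* Then $\tau_j=g_j+\alpha(e_j)\in(0,1)$ and $h_j<2$. If $j\ge2$, then $\tau_{j-1}\in(10,11)$ and $g_{j-1}<\frac12$ force $h_{j-1}>2$. Thus $\omega(\tau_j)=s_j=1$.

We move only $y$ and $z=z^{j\bmod2}$. This leaves all of $s_1,\dots,s_K$ unchanged, and only $g_j$ can contribute to (5.4).

If $q_j\ge1$, take $\dot z=(\zeta^j-z)/T$ and $\dot y=0$. Concavity gives $\dot h_j\ge0$, so $\dot\Phi\le0$. Concavity and (5.1) also give $\dot q_j\ge24.5-2.5>20$. Since $\|\dot z\|_1\le100p$,
$$f'(x;d)\le-200p+100p\le-\|d\| .$$

If $q_j<1$, take $(\dot y,\dot z)=(3u^j-y,\,3u^j-z)$. Since $\varphi_j(3u^j)>1$, this direction is nonzero and $\dot q_j\ge0$. Also, $e_j<0$ by (5.1), so $\dot\Phi=0$. It remains to consider
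$$\Gamma(y,z)=\|z^0-y\|_1+\|z^1-y\|_1+\sum_cR_c .$$
Up to a constant, $\Gamma$ is a sum of absolute values of affine functions, so it is convex. Because $\mu^j_c\ge4$ and $T^2\ge4$, each $R_c$ exceeds its value at $y_c=3u^j_c$ by at least $4|y_c-3u^j_c|$. Therefore
$$\Gamma(y,z)-\Gamma(3u^j,3u^j)\ge\|z-y\|_1+3\|y-3u^j\|_1\ge\|d\|_1 .$$
By convexity, $f'(x;d)\le-\|d\|_1\le-\|d\|$. ∎

We now show that the keys must be found one after another. A *query* returns the value and gradient of one component at one point.

**Lemma 11.** *Let $B=\lfloor p/(16\gamma^2)\rfloor$. For any randomized algorithm, the probability of stopping after fewer than $KB$ queries and returning a point with $q_K\ge0$ is at most $1/r$. The probability is over the data and the algorithm.*

*Proof.* Let $F^{[j]}$ be the instance obtained by replacing $q_l$ and $h_l$ by $-1$ for all $l\ge j$. It depends only on $u^1,\dots,u^{j-1}$ and $\sigma^1,\dots,\sigma^j$. Each of its components involves at most one entry of $\sigma^j$.

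We claim that $F=F^{[j]}$ on the open set where $q_l<0$ for all $l\ge j$. There $h_l<0$ by (5.1), so $\alpha(q_l)$ and $\beta(h_l)$ vanish in both instances. It remains to compare $\Phi$.

- If $\tau_j\le14$, then $g_l=\tau_l$ for all $l\ge j$ in both instances.
- If $\tau_j>14$, then some $l>j$ has $4<\tau_l\le14$, because $\tau_K\le6$. For this $l$ we have $g_l>4$, so $\psi>3$. Since $2\tau/\Lambda\le1$, both instances have $\Phi=\tau$.

This proves the claim.

Treat the output as one more query, and truncate or pad the run to $KB$ queries. Divide them into $K$ consecutive groups of $B$. Consider a surrogate run in which group $j$ is answered using $F^{[j]}$, with the algorithm extended arbitrarily to inconsistent answers.

Fix a query in group $j$ and an index $l\ge j$. Condition on the algorithm's random seed and on all data with index below $j$. The query point then depends only on at most $B$ adaptively chosen entries of $\sigma^j$.

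Suppose first that these entries were fair signs, independent of the keys. The query point would then be independent of $u^l$. The event $q_l\ge0$ requires $\langle u^l,z\rangle>\frac12\sqrt p\,\|z\|$ for the relevant block $z$ of $\pi(x)$. By Hoeffding's inequality, it would have probability at most $e^{-p/8}$.

The true law of the keys and the entries read has density $\prod(1-\gamma u^j_c\sigma^j_{c,i})$ with respect to this fair law. The product runs over the distinct entries read. Each new factor has conditional second moment $1+\gamma^2$, so the density has second moment at most $(1+\gamma^2)^B\le e^{p/16}$. By the Cauchy–Schwarz inequality, the true probability that $q_l\ge0$ is at most
$$\big(e^{p/16}e^{-p/8}\big)^{1/2}=e^{-p/32}\le r^{-3}.$$

There are at most $K^2B\le r^2$ pairs of a query and an index. With probability at least $1-1/r$, therefore, every query in every group $j$ has $q_l<0$ for all $l\ge j$. On this event, the claim shows by induction that the true and surrogate runs coincide. The output then has $q_K<0$. ∎

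**Theorem 12.** *There are absolute constants $c,C>0$ with the following property. Let $r\ge C$ and $n\ge C\ln r$, and let $L,D,\epsilon>0$ be such that $\kappa=LD/\epsilon^2$ satisfies*
$$Cr^{1/4}(\ln r)^{3/2}\le\kappa\le r^{1/2}.$$
*Consider the instances of (1.1) that satisfy Assumption 1 with $L_i=L/r$ and have $f(0)-\inf f\le D$. Suppose that a randomized algorithm returns an $\epsilon$-stationary point with probability at least $1/2$ on each of them. Then, on one of them, its expected number of queries is at least*
$$\frac{c\,r^{3/4}\kappa}{(\ln r)^{5/2}} .$$

*Proof.* The substitution $F(x)\mapsto aF(x/b)$ maps $(L,D,\epsilon)$ to $(aL/b^2,\,aD,\,a\epsilon/b)$. It preserves $\kappa$ and (2.2). We may therefore take $\epsilon=1/5$ and $L$ as in Lemma 9. Variables beyond the first $3p+1$ are left unused.

By Lemma 9, typical instances satisfy $L(f(0)-\inf f)/\epsilon^2\le C_2p^2KT$ for an absolute constant $C_2\ge1$. Choose
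$$K=\lfloor\kappa/(C_2p^2T)\rfloor .$$
The lower bound on $\kappa$ gives $K\ge1$. The upper bound gives $K\le T$, since $p^2T^2\ge\sqrt r$. Typical instances then belong to the stated class.

Let $x$ be $\epsilon$-stationary for a typical instance. By Lemmas 1 and 10, some point within distance $1/5$ of $x$ has $q_K\ge1$. Since $q_K$ is $\frac32$-Lipschitz, $q_K>0$ at $x$.

The data are typical with probability at least $1/2$. By Lemma 11, there is thus a typical instance on which the algorithm succeeds with fewer than $KB$ queries with probability at most $2/r\le1/4$. On this instance it makes at least $KB$ queries with probability at least $1/4$.

Finally, $B=\lfloor pT^4/576\rfloor$. Hence $KB$ is at least a constant multiple of $\kappa T^3/p$, which is of order $r^{3/4}\kappa/(\ln r)^{5/2}$. ∎

## 6. Discussion

For $n=\lceil C\ln r\rceil$ and $\kappa$ in the range of Theorem 12, Theorems 7 and 12 show that the optimal expected cost is $r^{3/4}\kappa$ up to powers of $\log r$. This holds with or without gradients. Taking $\kappa=\sqrt r$ rules out every general bound of the form $\operatorname{poly}(n,\log r)\,(r+r^a\kappa)$ with $a<3/4$.

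The exponent reflects a balance. A linearization that is $Q$ steps old has an error about $Q^2$ times the decrease expected from one step. Averaging this error away takes about $Q^4$ samples, which equals $r$ when $Q=r^{1/4}$.

The lower bound concerns (2.2), and its proof applies equally to the conclusion of Lemma 1. We do not claim it for the weaker requirement $\Psi_1\le\epsilon$. We have also not determined the optimal dependence on $n$, or the optimal cost for $\kappa>\sqrt r$.

Our sample sizes carry large constants, and we report no numerical experiments. A practical method would also need a cheaper way to solve (3.2). On good iterations the master model is uniformly close to a convex function, so methods for approximately convex minimization [2] may serve this purpose at the price of larger samples.
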